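# BlindSum: Efficient Private Evaluation of Branching Programs from One Secure Sum under Bounded Collusion

Claude

*Autonomous unpublished manuscript*

## Abstract

In split vertical federated learning (VFL), a server commonly works with the sum of the embeddings of $N$ clients. We ask whether this one sum can deliver the output of a nonlinear model at polynomial cost while protecting the inputs from a server that colludes with clients. We give such a protocol, BlindSum, for models with polynomial-size parity branching programs, which include fixed-point ReLU networks of constant depth. It assumes an ideal secure aggregator and $T<N/3$ colluding clients. Security is statistical, and no dealer is needed.

On raw inputs, a coalition holding at most $w$ input bits learns only the residual function, which no protocol in this model can hide. The cost is polynomial in the program size, $N$, $2^w$ and $\log(1/\varepsilon)$. Exponential running time in $w$ is necessary unless unsatisfiability has subexponential Arthur–Merlin proofs.

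On inputs secret shared as in FedVS with partition parameter $K$, the coalition learns only the output, and the cost stays polynomial for $T$ linear in $N$. The shares can be reused. If the aggregator can apply a public linear map after seeing who responded, any $\max\{3T+1,K+2T\}$ responses suffice, whatever the degree of the model.

## 1 Introduction

Vertical federated learning lets parties that hold different features of the same samples run a joint model. In its split form, each client maps its features to an embedding, and a server finishes the computation from an aggregate. Summation is an attractive aggregate because it can be computed securely by masking [1] or by an anonymous shuffler [2].

Li, Yao and Liu [3] asked for a split VFL protocol that loses nothing to stragglers and is provably private. Their protocol, FedVS, shares data and models by Lagrange coding [4] and recovers the sum of all embeddings from $2(K+T-1)+1$ responses. It has three limitations. The client networks must be linear in their weights. The server learns the aggregated embedding, which can say far more than the prediction. Finally, its guarantee against the server concerns a single upload and does not cover collusion between the server and clients.

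Randomizing the embeddings can address the first two limitations. An *additive randomized encoding* (ARE) [5] consists of embeddings whose sum reveals a function value and nothing else. Statistically secure AREs are efficient for branching programs [6], but this guarantee concerns the sum over all clients. A colluding client can remove its own embedding and try arbitrarily many replacements against the same honest randomness. The published efficient general constructions that withstand this attack rely on obfuscation [5, 7]. This leads to the following question:

*Can one secure sum evaluate a nonlinear model at polynomial cost, with information-theoretic privacy against a server that colludes with clients?*

BlindSum does so for polynomial-size parity branching programs and $T<N/3$.

- **Raw inputs (Theorem 5.4).** A coalition that holds at most $w$ bits learns only the outputs obtainable by changing those bits. The cost is polynomial when $w$ is logarithmic, for example with $O(\log N)$ colluders holding $O(1)$ bits each. Honest clients may hold long inputs.
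- **Shared inputs (Theorem 5.5).** After Lagrange sharing, the coalition learns only the output, at polynomial cost for every $T<N/3$. With the aggregator of Section 2.1, any $\max\{3T+1,K+2T\}$ responses suffice.
- **Conditional optimality (Theorem 5.6).** Running time $2^{o(w)}$ on raw inputs would give subexponential Arthur–Merlin proofs of unsatisfiability.

The main idea is to let clients *guess* the secret shares that they would exchange in an interactive protocol. One guess is right with exponentially small probability. Each client therefore makes exponentially many guesses, described by a single random linear map, and the server finds the consistent ones by linear algebra. A coalition sees the results of all consistent guesses at once. We prove that this reveals only a linear family of matrices up to a hidden change of basis. We then build a small family whose equivalence class depends only on the unavoidable leakage.

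The polynomials in our bounds are large, and we make no claim of practical efficiency.

### Related works

**Additive randomized encodings.** Halevi, Ishai, Kushilevitz and Rabin [5] introduced AREs and their collusion-resistant, or *robust*, version. They gave information-theoretic schemes for special functions and a general robust scheme using ideal obfuscation. Bitansky and Freizeit [7] obtained robustness from indistinguishability obfuscation and a further primitive. Those general schemes tolerate any number of colluders, but are only computationally secure. Without robustness, AREs follow from public-key encryption [8], and unconditionally from the work of Bitansky, Erabelli, Garg and Ishai [6], which is closest to ours. Our contribution is to achieve statistical robustness together with polynomial cost. We know of no published scheme that does so for general branching programs, even with one colluder.

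**Non-interactive computation with a dealer.** Beimel et al. [9] studied residual security when a dealer supplies correlated randomness. Benhamouda, Krawczyk and Rabin [10] made it efficient for $\mathrm{NC}^1$ with constant-size inputs and coalitions. Our use of linear hashes to separate a coalition's possible inputs is inspired by their selectors.

**Interactive protocols.** With private channels and an honest majority, two rounds suffice for secure computation [11]. In our model, an evaluation involves no messages apart from the aggregation. We borrow rank encodings from Ishai and Kushilevitz [12] and bivariate sharing from Ben-Or, Goldwasser and Wigderson [13]. Hiding a cubic computation unless pairwise checks pass follows Ishai, Kushilevitz and Paskin [14]. The new steps are the linear space of guesses and the matrix family of Lemma 4.1.

## 2 Background and Motivations

### 2.1 Split VFL with a secure sum

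There are $n$ input bits $x=(x_1,\dots,x_n)$, each held by one of $N$ clients. For a set $\mathcal A$ of clients, $x_{\mathcal A}$ denotes their bits. The server wants a public function $f(x)$ with $m$ output bits, such as a prediction. We consider two settings.

- In the **raw setting**, $x$ is arbitrary. A client's bits may be its features or the quantized output of its private bottom model.
- In the **shared setting**, $x$ consists of Lagrange shares of the features and private weights, and $f$ is a function of those secrets.

Each client computes a binary embedding from its own bits and fresh private randomness. An ideal aggregator releases their sum over $\mathbb F_2$, once.

To handle unknown stragglers in the shared setting, we let the aggregator see the set $\mathcal U$ of responders and apply a public linear map, depending on $\mathcal U$, before releasing the sum. Clients can apply this map themselves if $\mathcal U$ is announced before they upload. The raw setting uses plain summation only.

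### 2.2 Collusion and efficiency challenges

**Challenge 1: Repeated evaluation.** Let $\mathcal T$ be a coalition and $\mathcal H$ its complement. From the sum over $\mathcal H$, the coalition can evaluate the *residual function*
$$z\longmapsto f(x_{\mathcal H},z)$$
at any point by adding its own embeddings of $z$. In the raw setting, the best possible guarantee is that nothing else leaks.

**Challenge 2: No common randomness.** Private evaluation normally relies on correlated masks. Here clients choose their randomness independently, and colluders can vary theirs between repeated evaluations.

**Threat model.** The server colludes with a fixed set of at most $T$ clients, where $T\ge1$, and has unbounded computing power. Privacy concerns the distribution of the sum over the honest responders, so it holds whatever the coalition uploads. Correctness assumes that all responders follow the protocol. The choices of $f$ and $\mathcal U$ must not depend on the honest clients' fresh randomness. Distances between distributions are in total variation.

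## 3 Preliminaries

**Lagrange sharing.** A block of $K$ secrets and $T$ uniform masks determines a polynomial of degree less than $K+T$. Each client receives its value at a separate, unused point. Any $K+T$ shares determine the polynomial, and any $T$ shares are independent of the secrets [4]. We use characteristic two. The possible share vectors then form a binary linear code $\mathcal C\subseteq\mathbb F_2^n$, and every secret bit is a linear function of $x\in\mathcal C$. In the raw setting we put $\mathcal C=\mathbb F_2^n$.

**Branching programs.** A *parity branching program* of size $s$ has vertices $0,\dots,s$ and an affine label $\ell_{ij}(x)$ over $\mathbb F_2$ for each $i<j$. Its value $f(x)$ is the sum, over paths from $0$ to $s$, of the products of the labels. Linear substitution for the inputs does not change its size.

Every function with logarithmic-depth circuits has such a program of polynomial size [15]. Iterated addition, multiplication and comparison have logarithmic depth. Thus each output bit of a polynomial-size, constant-depth, fixed-point ReLU network is covered, with an exponent that depends on the depth.

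Following [12], let $A(x)$ have rows $0,\dots,s-1$ and columns $1,\dots,s$. Its $(i,j)$ entry is $\ell_{ij}(x)$ for $i<j$, one for $i=j$, and zero otherwise. In $A(x)u=0$, the rows $i\ge1$ determine $u$ from $u_s$, and row zero then reads $f(x)u_s=0$. Hence, for binary $x$ and over any field of characteristic two,
$$\dim\ker A(x)=1-f(x). \tag{1}$$

**Masked products.** We need one two-client ARE. Its existence is due to [6]. Appendix A gives a direct construction with the following parameters.

**Lemma 3.1.** *Suppose one client holds bits $(\rho,\mu)$ and another holds a bit $\beta$. For every $\kappa\ge1$, they have embeddings of length $O(\kappa^2)$ whose sum is within $2^{-\kappa}$ of a distribution depending only on $\rho\beta+\mu$. This bit can be decoded with error at most $2^{-\kappa}$. All algorithms take time $\operatorname{poly}(\kappa)$.*

Now suppose that the clients hold vectors $\rho$ and $b$, and that $b\star\rho$ is $\mathbb F_2$-bilinear. Each of its bits is a sum of terms $\rho'_l b_l$, where the first client knows $\rho'_l$. Apply the lemma to each term with an independent uniform mask bit. The server obtains $b\star\rho+\mu$, where $\mu$ is known to the first client. The output bits of the individual instances are jointly uniform and independent of $(b,\rho)$. We call this a *masked product*.

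## 4 Protocol Description

### 4.1 Overview

We describe one output bit and use independent copies for the others. Fix a field $\mathbb F$ of characteristic two with $N<|\mathbb F|\le2N$, and distinct nonzero $\alpha_1,\dots,\alpha_N\in\mathbb F$. Let $\mathcal C_{\mathbb F}$ be the $\mathbb F$-span of $\mathcal C$.

The model is represented by a public matrix
$$M(x)=M_0+\sum_{p=1}^n x_pM_p\in\mathbb F^{d_1\times d_2}$$
whose rank determines $f(x)$. Clients guess shares of $x$ and of two vectors $u,v$. On the consistent guesses, the server obtains $u^{\mathsf T}M(x)v$ and computes the rank of this bilinear form.

### 4.2 Model preparation

Call $x,x'\in\mathcal C$ *matched on $\mathcal H$* if there are invertible matrices $P,Q$ such that
$$M(x'+\delta)\,Q=P\,M(x+\delta)\qquad\text{for all }\delta\in\mathcal C_{\mathbb F}\text{ with }\delta_{\mathcal H}=0. \tag{2}$$
The same $P,Q$ must work for every $\delta$.

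In the shared setting we take $M=A$. In the raw setting we use the following matrix, constructed in Appendix B.

**Lemma 4.1.** *Given a parity branching program of size $s$ for $f:\mathbb F_2^n\to\mathbb F_2$ and an integer $w\ge0$, one can construct in time $\operatorname{poly}(s,n,2^w)$ an affine matrix $M(x)$ with these properties.*

1. *For binary $x$, $\dim\ker M(x)=1-f(x)$.*
2. *If the clients outside $\mathcal H$ hold at most $w$ bits, and $x,x'$ agree on those bits and give the same residual function, then $x,x'$ are matched on $\mathcal H$.*

### 4.3 Embedding and decoding operations

Fix $\mathcal U$ with $|\mathcal U|\ge3T+1$. In the raw setting, always take $\mathcal U=[N]$. Choose coefficients $\lambda_j$ such that $\sum_{j\in\mathcal U}\lambda_j\psi(\alpha_j)=\psi(0)$ whenever $\deg\psi\le3T$. Put
$$\mathcal S=\mathbb F^{d_1}\oplus\mathbb F^{d_2}\oplus\mathcal C_{\mathbb F},\qquad D=N(T+1)\dim\mathcal S+nT+\kappa+1.$$
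Guesses are indexed by $\omega\in\mathbb F^D$. We write $\omega_0$ for its first coordinate and for the corresponding linear form.

**Guessing shares.** Client $j$ samples a polynomial $R_j(Y)$ of degree at most $T$. Its coefficients are independent uniform linear maps $\mathbb F^D\to\mathcal S$. Write $R_j(0)=(u_j,v_j,y_j)$. For each bit $p$, its holder samples
$$g_p(X)=x_p\omega_0+\sum_{l=1}^T\gamma_{p,l}X^l,$$
where the $\gamma_{p,l}$ are independent uniform linear forms on $\mathbb F^D$.

**Consistency checks.** A check $e$ involves two clients $i,j\in\mathcal U$. Its *leader* $i$ knows a linear form $a_e$, and $j$ knows a linear form $b_e$. There are two kinds.

- **(C1)** For $i<j$ and each coordinate of $\mathcal S$ in a fixed basis, $a_e$ and $b_e$ are that coordinate of $R_i(\alpha_j)$ and $R_j(\alpha_i)$.
- **(C2)** For each bit $p$ held by $i$ and each $j\ne i$, $a_e=g_p(\alpha_j)$ and $b_e=(y_j)_p$.

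Set $c_e=a_e+b_e$. The check passes at $\omega$ when $c_e(\omega)=0$.

**Local evaluation and masking.** Write $M(\eta;y)=\eta M_0+\sum_p y_pM_p$. Client $j$ computes the trilinear form
$$\Phi_j(\omega,\omega',\omega'')=u_j(\omega)^{\mathsf T}\,M\big(\omega''_0;y_j(\omega'')\big)\,v_j(\omega'). \tag{3}$$
For a linear form $c$ and a triple $\rho$ of bilinear forms, define
$$(c\star\rho)(\omega,\omega',\omega'')=c(\omega)\rho^1(\omega',\omega'')+c(\omega')\rho^2(\omega,\omega'')+c(\omega'')\rho^3(\omega,\omega').$$
The leader of each check $e$ samples a uniform triple $\rho_e$. All forms are represented by their coefficient arrays.

> **Algorithm 1: BlindSum**
>
> *Embeddings.* A client writes zero in every block that does not involve it.
>
> 1. For each check $e$, its two clients write $a_e$ and $b_e$ in one block.
> 2. For each check $e$, they run a masked product with output $O_e=b_e\star\rho_e+\mu_e$.
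> 3. In one common block, client $j$ writes $\lambda_j\Phi_j+\sum_{e\text{ led by }j}(a_e\star\rho_e+\mu_e)$.
>
> *Decoding.*
>
> 4. Read the forms $c_e$ and compute $V=\bigcap_e\ker c_e$.
> 5. Add every $O_e$ to the common block, obtaining $\Psi=\sum_j\lambda_j\Phi_j+\sum_e c_e\star\rho_e$.
> 6. Find $\omega^*\in V$ with $\omega^*_0=1$. Return the rank of $\Psi(\cdot,\cdot,\omega^*)$ on $V\times V$.

A client can prepare $\Phi_j$ and its contributions to all checks without knowing $\mathcal U$. If these occupy separate blocks, the embedding for $\mathcal U$ is their image under a public linear map. This is the map in Section 2.1.

## 5 Theoretical Analyses

### 5.1 Straggler resilience and privacy analysis

Let $G$ be the number of instances of Lemma 3.1 in Algorithm 1.

Fix $\mathcal T\subseteq\mathcal U$ with $|\mathcal T|\le T$, and let $\mathcal H=\mathcal U\setminus\mathcal T$. Then $|\mathcal H|\ge2T+1\ge T+2$. A check is *inner* if both its clients are in $\mathcal H$, and *mixed* if exactly one is. Let $V_{\mathcal H}$ be the common kernel of the inner forms $c_e$.

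Fix $\mathcal H_0\subset\mathcal H$ of size $T+1$. Let $B(X,Y)$ be the polynomial of degree at most $T$ in each variable with $B(\alpha_j,Y)=R_j(Y)$ for $j\in\mathcal H_0$. Its coefficients are linear maps. Write $B(0,0)=(u,v,y)$, and define $\widehat\Phi_j$ by (3) with $B(\alpha_j,0)$ in place of $R_j(0)$.

**Lemma 5.1 (Consistent guesses).** *For $\omega\in V_{\mathcal H}$, the word $y(\omega)-\omega_0x\in\mathcal C_{\mathbb F}$ vanishes on $\mathcal H$. On $V_{\mathcal H}^3$,*
$$\sum_{j\in\mathcal H}\lambda_j\Phi_j=u(\omega)^{\mathsf T}M\big(\omega''_0;y(\omega'')\big)v(\omega')-\sum_{j\in\mathcal T}\lambda_j\widehat\Phi_j. \tag{4}$$

*Proof.* Evaluate all linear maps at a fixed $\omega\in V_{\mathcal H}$. By (C1), $B(\alpha_i,\alpha_j)=B(\alpha_j,\alpha_i)$ for $i,j\in\mathcal H_0$, so $B$ is symmetric. For $j\in\mathcal H$ and $i\in\mathcal H_0$,
$$R_j(\alpha_i)=R_i(\alpha_j)=B(\alpha_i,\alpha_j)=B(\alpha_j,\alpha_i).$$
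Hence $R_j(Y)=B(\alpha_j,Y)$ for every $j\in\mathcal H$.

Suppose bit $p$ is held in $\mathcal H$. By (C2), the corresponding coordinate of $B(X,0)$ agrees with $g_p(X)$ at $|\mathcal H|-1\ge T+1$ points. These polynomials are equal, so $y(\omega)_p=x_p\omega_0$.

Finally, substituting $B(X,0)$ into (3) gives a polynomial of degree at most $3T$ in $X$. Its value at zero is therefore $\sum_{j\in\mathcal U}\lambda_j\widehat\Phi_j$. On $V_{\mathcal H}^3$ we have $\widehat\Phi_j=\Phi_j$ for $j\in\mathcal H$, which proves (4). ∎

**Proposition 5.2 (Recovery).** *If no nonzero word of $\mathcal C$ vanishes on $\mathcal U$, Algorithm 1 returns $\operatorname{rank}M(x)$ except with probability $(G+1)2^{-\kappa}$.*

*Proof.* Collect the coefficients of all $R_j$ and all forms $\gamma_{p,l}$ into one uniform linear map. It has at most $D-1-\kappa$ output coordinates. A union bound over nonzero row combinations shows that its restriction to $\{\omega_0=0\}$ is surjective except with probability $2^{-\kappa}$. Assume this, and that all masked products decode correctly.

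For any $\bar u,\bar v$, there is then an $\omega$ with $\omega_0=1$ at which every $R_j$ is the constant polynomial $(\bar u,\bar v,x)$ and every $\gamma_{p,l}$ is zero. All checks pass there. Thus $\omega^*$ exists, and the maps $u,v$ are surjective on $V$.

Apply Lemma 5.1 with $\mathcal T=\varnothing$. The hypothesis on $\mathcal C$ extends to $\mathcal C_{\mathbb F}$ because matrix rank is unchanged by field extension. Hence $y(\omega^*)=x$. The masks vanish on $V^3$, so
$$\Psi(\omega,\omega',\omega^*)=u(\omega)^{\mathsf T}M(x)v(\omega').$$
By surjectivity, this form has the same rank as $M(x)$. ∎

**Proposition 5.3 (Privacy).** *Suppose $x,x'\in\mathcal C$ agree on $\mathcal T$ and are matched on $\mathcal H$. Then the sums of the embeddings of $\mathcal H$ under $x$ and $x'$ are within distance $2G\,2^{-\kappa}$.*

*Proof.* **Step 1: Reducing the view.** Define the *summary* to consist of:

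- $c_e$ for each inner check;
- the honest client's form, $a_e$ or $b_e$, for each mixed check;
- the restriction of $\sum_{j\in\mathcal H}\lambda_j\Phi_j$ to $V_{\mathcal H}^3$.

In every inner instance of Lemma 3.1, replace the sum by a sample from the distribution associated with its output bit. This changes the view by at most $G2^{-\kappa}$. We show that the resulting view can be sampled from the summary alone.

Put
$$\Psi_{\mathcal H}=\sum_{j\in\mathcal H}\lambda_j\Phi_j+\sum_{e\text{ inner}}c_e\star\rho_e.$$
The inner $c_e$ span the annihilator of $V_{\mathcal H}$. Expanding in a basis adapted to $V_{\mathcal H}$ shows that the possible values of the second sum are exactly the trilinear forms vanishing on $V_{\mathcal H}^3$. That sum is a linear image of independent uniform variables. Thus $\Psi_{\mathcal H}$ is uniform among the forms with the restriction given in the summary.

The output bits of the inner masked products are uniform and independent of the summary and $\Psi_{\mathcal H}$, because neither involves their mask bits. Sampling them gives the inner product blocks and the forms $O_e$.

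In a mixed check, an honest leader's product block depends only on $\rho_e$ and its mask bits, which we sample afresh. An honest non-leader's product block depends only on $b_e$. The blocks from step 1 of the algorithm are in the summary. The common block equals
$$\Psi_{\mathcal H}+\sum_{e\text{ inner}}O_e+\sum_{\substack{e\text{ mixed}\\ \text{led in }\mathcal H}}(a_e\star\rho_e+\mu_e).$$
This accounts for the whole view.

**Step 2: A bijection on the randomness.** Take $P,Q$ from (2), and define
$$(u',v',y')=\big(P^{-\mathsf T}u,\ Qv,\ y+\omega_0(x'-x)\big),\qquad \Delta=(u',v',y')-(u,v,y).$$
Let $Z(X)=\prod_{j\in\mathcal T}(1-X/\alpha_j)$. For honest clients and their bits, set
$$R'_j(Y)=R_j(Y)+Z(\alpha_j)Z(Y)\Delta,\qquad g'_p(X)=g_p(X)+(x'_p-x_p)Z(X)\omega_0.$$
Since $\deg Z\le T$ and $Z(0)=1$, these are valid choices for input $x'$. They replace $B$ by $B+Z(X)Z(Y)\Delta$, whose value at $(0,0)$ is $(u',v',y')$.

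The new choices therefore determine $(u',v',y')$, then $(u,v,y)$ and $\Delta$, and then the old choices. The transformation is an injection between finite sets of equal size, so it preserves the uniform distribution.

**Step 3: The summary is unchanged.** In each inner check, $a_e$ and $b_e$ change by the same amount. Hence $c_e$ and $V_{\mathcal H}$ are unchanged.

In a mixed check of type (C1), or one of type (C2) with an honest leader, the change has a factor $Z(\alpha_j)=0$ for some $j\in\mathcal T$. In the remaining mixed checks it has a factor $x'_p-x_p=0$, since a colluder holds bit $p$.

It remains to examine (4). For $j\in\mathcal T$, the map $B(\alpha_j,0)$ is unchanged, and so is $\widehat\Phi_j$. For $\omega''\in V_{\mathcal H}$, Lemma 5.1 gives $y(\omega'')=\eta x+\delta$, where $\eta=\omega''_0$, $\delta\in\mathcal C_{\mathbb F}$ and $\delta_{\mathcal H}=0$. Comparing the constant and linear parts of (2) yields
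$$M(\eta;\eta x'+\delta)\,Q=P\,M(\eta;\eta x+\delta).$$
The first term on the right of (4) is therefore unchanged too.

The two summaries have the same distribution. Applying Step 1 to both inputs proves the claim. ∎

**Theorem 5.4 (Raw inputs).** *Let $T\ge1$, $N\ge3T+1$, $w\ge0$ and $0<\varepsilon<1/2$. Suppose each output bit of $f:\mathbb F_2^n\to\mathbb F_2^m$ is given by a parity branching program of size at most $s$. There is an additive encoding with length, construction time, encoding time and decoding time*
$$\operatorname{poly}\big(N,n,m,s,2^w,\log(1/\varepsilon)\big)$$
*such that:*

1. *The sum of all embeddings yields $f(x)$ with probability at least $1-\varepsilon$.*
2. *For every set $\mathcal T$ of at most $T$ clients holding at most $w$ bits, any two inputs of the other clients with the same residual function give partial sums within distance $\varepsilon$.*

*Proof.* Run Algorithm 1 for each output bit, with the matrix from Lemma 4.1. Proposition 5.2 gives correctness. For privacy, extend both honest inputs by zeros on $\mathcal T$. They are matched by Lemma 4.1, so Proposition 5.3 applies. Errors add over the $m$ copies. Section 5.2 chooses $\kappa$ and bounds the costs. ∎

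Stragglers may be counted in $\mathcal T$. The server can then evaluate the model with any chosen values for their missing bits. Sharing the inputs first allows recovery of the true output.

**Theorem 5.5 (Shared inputs).** *Let the inputs be Lagrange shared in characteristic two with parameters $K,T\ge1$, using $n$ share bits in total. Suppose each of the $m$ output bits is given by a parity branching program of size at most $s$ in the secrets. With the aggregator of Section 2.1, there is a protocol of cost $\operatorname{poly}(N,n,m,s,\log(1/\varepsilon))$ such that, whenever*
$$|\mathcal U|\ge\max\{3T+1,\ K+2T\},$$
*the following hold.*

1. *The server obtains the output on all the secrets, including those of stragglers, with probability at least $1-\varepsilon$.*
2. *For any coalition $\mathcal T$ of at most $T$ clients, the released sum over $\mathcal U\setminus\mathcal T$ is within $\varepsilon$ of a distribution determined by $\mathcal U$, the coalition's shares and the output.*

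*Over $R$ evaluations that reuse the shares, with possibly different functions and responder sets, each error is at most $R\varepsilon$.*

*Proof.* Take $M=A$. Any $K+T$ clients determine a codeword, so Proposition 5.2 and (1) give correctness.

The set $\mathcal H=\mathcal U\setminus\mathcal T$ also has at least $K+T$ members. Thus only $\delta=0$ occurs in (2). Codewords with the same output give matrices of equal rank, and are therefore matched. Apply Proposition 5.3 with coalition $\mathcal T\cap\mathcal U$. The required distribution is obtained by running the honest encoders on a fixed codeword consistent with $x_{\mathcal T}$ and the output.

Conditional on the shares and earlier views, each evaluation uses fresh randomness. Replacing the evaluations one at a time gives privacy error $R\varepsilon$. Correctness follows by a union bound. ∎

The coalition's shares are independent of the secrets, so the protocol reveals nothing beyond the outputs, up to the stated error. The outputs themselves may still be informative.

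### 5.2 Complexity analysis

Put $d=d_1+d_2+n$ and $\nu=\log_2|\mathbb F|$. Then $D=O(NTd+\kappa)$, and there are at most $2N^2d$ checks. A masked product has $\nu D^3$ output bits, each a sum of at most $\nu D$ terms. Hence
$$G\le2N^2d\,\nu^2D^4.$$
Some $\kappa=O(\log(Ndm/\varepsilon))$ satisfies $2mG2^{-\kappa}\le\varepsilon$, and the total embedding length is $O(mG\kappa^2)$. The remaining work is field arithmetic and Gaussian elimination. We have $d=\operatorname{poly}(s,n,2^w)$ in Theorem 5.4 and $d\le2s+n$ in Theorem 5.5.

The next result addresses the dependence on $2^w$. It adapts the argument of Goldwasser and Rothblum [16] against statistical obfuscation, and concerns running time rather than embedding length.

**Theorem 5.6 (Conditional optimality).** *Let $N(w)>w$. Suppose a deterministic algorithm takes $w$ and a parity branching program of size $s$ on $N(w)$ one-bit inputs, and outputs sampling circuits for an additive encoding in time $\operatorname{poly}(s)\,2^{o(w)}$. Suppose the encoding satisfies both guarantees of Theorem 5.4 with $T=w$ and $\varepsilon=1/10$. Then unsatisfiability of 3-CNF formulas on $w$ variables has Arthur–Merlin proofs of time $2^{o(w)}$.*

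*Proof.* Given $\varphi$, let $f(x)=x_{w+1}\wedge\varphi(x_1,\dots,x_w)$, which has a polynomial-size program. Let $\mathcal D_b$ be the distribution of the sum over clients outside $[w]$, when $x_{w+1}=b$ and their other inputs are zero.

If $\varphi$ is unsatisfiable, the residual functions agree, so $\mathcal D_0$ and $\mathcal D_1$ are within $1/10$. Otherwise, adding embeddings of a satisfying assignment and decoding shows that their distance is at least $4/5$.

For distributions given by sampling circuits, distinguishing distance at most $1/3$ from distance at least $2/3$ is in $\mathrm{AM}\cap\mathrm{coAM}$ [17, 18]. Our circuits have size $2^{o(w)}$, which proves the claim. ∎

Taking $N(w)=2^{o(w)}$ shows that polynomial time against superlogarithmically many one-bit colluders would have the same consequence.

## 6 Conclusion

With fewer than a third of the clients colluding, one secure sum evaluates polynomial-size parity branching programs with statistical privacy. On raw inputs, the cost is polynomial in the program parameters and the size of the coalition's residual truth table. On Lagrange-shared inputs, the cost is polynomial, only the output is revealed, and the recovery threshold is independent of the model's degree. We have not obtained these cost bounds for $T\ge N/3$, or correctness against clients that upload malformed embeddings.

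## Appendix

### A Proof of Lemma 3.1

The use of random low-rank noise is inspired by the capped-sum encoding in [5]. Work over a field of size $q=2^{2\kappa+3}$.

A *slice of type 0* is sampled by choosing a uniform $\theta$ and then three independent uniform $2\times2$ matrices $E$ subject to $(1,\theta)E=0$. A *slice of type 1* uses the condition $E(1,\theta)^{\mathsf T}=0$ instead.

The clients run $\kappa$ independent trials. In each, the first client chooses a uniform bit $\gamma$. It sends a slice of type $\gamma$ if $\rho\gamma+\mu=1$, and three uniform matrices otherwise. The second client sends a slice of type $1-\beta$. Put $o=\rho\beta+\mu$.

**Privacy.** If $o=1$ and $\gamma=\beta$, the sum contains one slice of each type. Its distribution $\mathcal D$ does not depend on $\beta$.

In every other case, either one summand is uniform or both are slices of the same type. Slices of one type with different parameters are uniform on complementary subspaces, so their sum is uniform. The parameters coincide with probability $1/q$.

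Each trial is therefore within $1/q$ of the mixture that gives $\mathcal D$ weight $o/2$ and the uniform distribution the remaining weight. The total error is at most $\kappa/q\le2^{-\kappa}$.

**Decoding.** Write the three summed matrices as the rows of a $3\times4$ matrix. Let $m_{ij}$ be the minor obtained by deleting column $ij$. Accept the trial if
$$m_{00}m_{11}=m_{01}m_{10},$$
and output one if any trial is accepted.

Under $\mathcal D$, the kernel contains $(1,\theta)\otimes(1,\theta')$. The vector of minors is either zero or spans the kernel, so the trial is accepted. For $o=1$, the error is thus at most $2^{-\kappa}$.

The acceptance equation has degree six. It is not an identity, since it fails when the kernel is spanned by $(1,0,0,1)$. By the Schwartz–Zippel bound, a uniform matrix satisfies it with probability at most $6/q$. For $o=0$, the error is at most $7\kappa/q\le2^{-\kappa}$. ∎

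### B Proof of Lemma 4.1

**Hash functions.** Choose the least $r\ge1$ with $2^r\ge n2^w$. For $k\in\mathbb F_{2^r}$, let $L_k$ be the binary $r\times n$ matrix of the map $x\mapsto\sum_p x_pk^{p-1}$.

Let $J\subseteq[n]$ have size at most $w$. A nonzero binary vector supported on $J$ lies in $\ker L_k$ for at most $n-1$ values of $k$. There are fewer than $2^w$ such vectors. Hence, for some $k^*$, the columns of $L_{k^*}$ indexed by $J$ are independent.

**The linear system.** Let $I_1$ consist of all pairs $(k,\sigma)$ and $I_2$ of all quadruples $(k,\sigma,l,\tau)$, where $k,l\in\mathbb F_{2^r}$ and $\sigma,\tau\in\mathbb F_2^r$. Put $\mathcal W=(\mathbb F^s)^{I_1\sqcup I_2}$.

The unknown is $W=(W^0,\dots,W^n)\in\mathcal W^{n+1}$. At an index $\iota$, regard each $W^p_\iota$ as a row vector. Let $W_\iota$ be the array of all these rows, and $W^+_\iota$ the subarray of rows $1,\dots,n$. Write $A(x)=A_0+\sum_p x_pA_p$. The matrix $M(x)$ is the coefficient matrix of the following equations:
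$$L_kW^+_\iota=\sigma W^0_\iota,\qquad L_lW^+_\iota=\tau W^0_\iota\qquad\big(\iota=(k,\sigma,l,\tau)\big), \tag{E1}$$
$$\sum_\tau W_{(k,\sigma,l,\tau)}=W_{(k,\sigma)},\qquad \sum_\sigma W_{(k,\sigma,l,\tau)}=W_{(l,\tau)}, \tag{E2}$$
$$\sum_{p=0}^n A_p(W^p_\iota)^{\mathsf T}=0\qquad(\iota\in I_1), \tag{E3}$$
$$W^p=x_pW^0\qquad(p\in[n]). \tag{E4}$$
Equations (E2) are imposed for all values of their free indices. The matrix is affine in $x$ and has size $\operatorname{poly}(s,n,2^w)$.

For binary $y$ and $u\in\ker A(y)$, let $\phi(y,u)\in\mathcal W$ equal $u$ at all indices $(k,L_ky)$ and $(k,L_ky,l,L_ly)$, and zero elsewhere. Define $\Lambda(y,u)$ by
$$\Lambda(y,u)^p=y_p\,\phi(y,u),\qquad y_0=1.$$
Direct substitution shows that it satisfies (E1)–(E3).

**Solutions when some bits are unconstrained.** Let $J$ be the bits held outside $\mathcal H$. For $z\in\mathbb F_2^J$, let $x^z$ be $x$ with those bits replaced by $z$. Let $M^-(x)$ omit the equations (E4) for $p\in J$, and let $\mathcal N(x)$ be the subspace of its kernel vanishing on $I_1$. We claim that
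$$\ker M^-(x)=\mathcal N(x)+\operatorname{span}\{\Lambda(x^z,u):z\in\mathbb F_2^J,\ u\in\ker A(x^z)\}. \tag{5}$$

The inclusion from right to left is immediate. Conversely, take $W\in\ker M^-(x)$. Consider a column $(c_0,c)$ of $W_\iota$, where $\iota=(k^*,\sigma,l,\tau)$.

If $c_0=0$, then (E4) shows that $c$ is supported on $J$, and (E1) forces $c=0$. If $c_0\ne0$, then $c/c_0$ agrees with $x$ outside $J$ and has image $\sigma$ under $L_{k^*}$. The columns indexed by $J$ have a binary left inverse. Hence $c/c_0=x^z$ for a unique binary $z$ determined by $\sigma$, and (E1) also gives $\tau=L_lx^z$.

Thus $W_\iota$ can be nonzero only when $(\sigma,\tau)=(L_{k^*}x^z,L_lx^z)$, in which case $W^p_\iota=x^z_pW^0_\iota$. The first equation of (E2) has at most one nonzero summand. It shows that this $W^0_\iota$ is a vector $u_z$ independent of $l$. Equation (E3) gives $u_z\in\ker A(x^z)$. The second equation of (E2) now gives
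$$W^p_{(l,\tau)}=\sum_{z:\,L_lx^z=\tau}x^z_p\,u_z.$$
Therefore $W-\sum_z\Lambda(x^z,u_z)$ vanishes on $I_1$, proving (5).

When $J$ is empty, every $k$ can serve as $k^*$. Each $I_2$ block is then zero or equal to an $I_1$ block, so $\mathcal N(x)=0$. Together with (1), this proves property 1.

**Simultaneous equivalence.** Suppose that $x,x'$ agree on $J$ and have the same residual function. Put $\xi=x+x'$, so $\xi_J=0$, and set $\xi_0=0$.

For each $z$ with $f(x^z)=0$, choose nonzero $u_z\in\ker A(x^z)$ and $u'_z\in\ker A(x'^z)$. By (1), these vectors span the respective kernels. Both kernels are zero for every other $z$.

Let $\mathcal W_2\subset\mathcal W$ consist of the vectors supported on $I_2$. The vectors $\phi(x^z,u_z)$ are independent modulo $\mathcal W_2$, because they occupy different indices $(k^*,L_{k^*}x^z)$. The same holds for the vectors $\phi(x'^z,u'_z)$. Hence there is an automorphism $\Gamma$ of $\mathcal W$ that sends each $\phi(x^z,u_z)$ to $\phi(x'^z,u'_z)$ and acts on $\mathcal W_2$ by the relabeling
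$$(k,\sigma,l,\tau)\longmapsto(k,\ \sigma+L_k\xi,\ l,\ \tau+L_l\xi).$$
Define an invertible map $Q$ by
$$(QW)^p=\Gamma(W^p+\xi_pW^0).$$
It sends $\Lambda(x^z,u_z)$ to $\Lambda(x'^z,u'_z)$.

It also maps $\mathcal N(x)$ into $\mathcal N(x')$. Indeed, (E1) is preserved because
$$L_k(W^+_\iota+\xi W^0_\iota)=(\sigma+L_k\xi)W^0_\iota,$$
and likewise for $l$. The sums in (E2) remain zero, (E3) is trivial, and $x_p$ becomes $x'_p$ in (E4). The same argument with $x,x'$ exchanged shows that these subspaces have equal dimension. By (5),
$$Q\ker M^-(x)=\ker M^-(x').$$

The matrices $M^-(x')Q$ and $M^-(x)$ have the same shape and kernel. Thus $M^-(x')Q=P^-M^-(x)$ for some invertible $P^-$. Neither $M^-(x)$ nor $M^-(x')$ depends on the bits in $J$. For $p\in J$ and every $\zeta\in\mathbb F$, the omitted rows satisfy
$$(QW)^p-\zeta(QW)^0=\Gamma(W^p-\zeta W^0).$$
Taking $P=\operatorname{diag}(P^-,\Gamma,\dots,\Gamma)$ proves (2) for every $\delta$ supported on $J$. This is property 2. ∎
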